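# NONPARAMETRIC IDENTIFICATION AND ESTIMATION OF FINITE MIXTURES WITH STATE DEPENDENCE AND DEFICIENT RANK

Claude

*Autonomous unpublished manuscript*

Three repeated measurements identify a finite mixture if they are conditionally i.i.d. and the components are linearly independent. This paper relaxes both requirements. Each of the $K$ components is a time-homogeneous Markov chain of order $p$ on a compact interval, with positive continuous densities. For $p\ge1$ we find the exact worst-case number of measurements needed for identification, as a function of the ranks of the forward and backward transition densities. Putting the components in general position does not lower this number. Real-analytic transitions do lower it, and we find the exact number for that case too. At the first threshold, under Hölder smoothness and with suitable tuning, a spectral estimator recovers the transition densities at the local minimax rate that would apply if types were observed.

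*Keywords:* finite mixture, Markov chain, rank deficiency, series estimation, state dependence.

## I INTRODUCTION

Since Hall and Zhou (2003), repeated measurements have been a leading source of nonparametric identification in mixture models. Bonhomme, Jochmans, and Robin (2012, Theorem 2.1; published version 2016), henceforth BJR, show that three measurements determine the number of components, their densities, and their weights. They require the measurements to be i.i.d. given the latent type, and the component densities to be linearly independent. The first requirement excludes state dependence, and BJR list the Markov case as a topic for further work.

Here the measurements of each type form a time-homogeneous Markov chain of order $p$ on $[0,1]$. Initial and transition densities are continuous and positive, and the $K$ transition densities are distinct. Suppose that, at every state, the type-specific densities of the next measurement span a space of dimension at least $r_+$. Suppose also that those of the first measurement, given the following $p$, span a space of dimension at least $r_-$. We show that

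$$T^*\equiv(p+1)(2K-r_--r_++1)+1\{r_->1\}+1\{r_+>1\}\tag{1.1}$$

measurements identify the mixture among all those with at most $K$ components. For every $p\ge1$, $K\ge2$, and $(r_-,r_+)$, one measurement fewer can fail. With $p=0$ and $r_-=r_+=K$, (1.1) gives the three measurements of BJR.

Three features of the answer are specific to state dependence.

1. Linear independence of the transition densities, the literal analog of BJR's condition, does not make a short panel sufficient. Taken alone it requires $(p+1)K+1$ measurements. Full rank in both directions requires $p+3$.
2. General position gives no gain. For i.i.d. measurements, if any $r\geq2$ components are linearly independent, then $\lceil(2K-1)/(r-1)\rceil$ measurements suffice (Vandermeulen and Saitenmacher, 2022). For $p\ge1$ the corresponding assumption leaves (1.1) unchanged, even for stationary chains with $C^\infty$ densities.
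3. Analyticity does give a gain. Within the class of real-analytic transition densities, the exact threshold for $p\ge1$ and $r_\pm\ge2$ is $p+2K-r_--r_++3$.

For example, take ten types of which any six are linearly independent. Four i.i.d. measurements suffice. First-order chains need twelve measurements if their transitions are analytic, and twenty if they are only smooth.

The proof that $T^*$ suffices is constructive and yields an estimator. Suppose that the densities are $\beta$-Hölder and the tuning parameters are chosen as in Section III. With $N$ units and $T^*$ measurements, the mean integrated squared error of the transition densities is then $O(N^{-2\beta/(2\beta+p+1)})$. This rate is locally minimax even when types are observed, and its exponent involves neither $K$ nor the length of the panel. The estimated weights are $\sqrt N$-asymptotically normal when $\beta>(p+1)/2$.

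For $p=0$ the best related results are those of Allman, Matias, and Rhodes (2009), Vandermeulen and Scott (2019), Vandermeulen and Saitenmacher (2022), and Lovitz and Petrov (2023). The bound $2(K-r)+3$ that (1.1) gives in that case follows from Theorem 2 of the last paper and is not new.

For Markov mixtures, Kasahara and Shimotsu (2009), Hu and Shum (2012), and Higgins and Jochmans (2023) obtain identification from six or fewer periods. They combine full-rank conditions with conditions that keep certain eigenvalues apart. Ahn and Kasahara (2026) treat higher orders under nonsingularity conditions. On finite state spaces, Gupta, Kumar, and Vassilvitskii (2016) and Spaeh and Tsourakakis (2023) need only three periods, under a different rank condition and distinct ratios of initial probabilities. Browning and Carro (2014) study binary outcomes. Several of these papers allow zero transition probabilities, which we do not. In return we allow any rank deficiency, need no separation beyond distinctness of the transition densities, and prove matching lower bounds.

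Several tools are borrowed. Grouping measurements into blocks follows Allman, Matias, and Rhodes (2009), and projecting the blocks on a fixed basis follows BJR. Products of observable matrices around cycles of states appear in Hu and Shum (2012) and Higgins and Jochmans (2023). The stabilizer argument behind Lemma A.3 is in the spirit of Kneser's theorem for products of codes (Mirandola and Zémor, 2015). Matching polynomial moments to build indistinguishable mixtures goes back to Teicher (1963).

Section II treats identification and Section III estimation. Section IV concludes. Appendix A states auxiliary results, and Appendix B contains the remaining proofs.

## II IDENTIFICATION

Let $\mathscr Y=[0,1]$ and fix an integer $p\ge0$. A *word* is a finite string of points of $\mathscr Y$, and juxtaposition denotes concatenation. A *state* is a word of length $p$. A *window* of a word is a run of $p+1$ consecutive letters. For a state $x$ and a letter $y$, write $x^y$ for the last $p$ letters of $xy$.

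A unit is of type $k\in\{1,\dots,K\}$ with probability $\omega_k$. Its first $p$ measurements then have density $\nu_k$. Each later measurement has density $y\mapsto q_k(xy)$, where $x$ collects the $p$ preceding ones. Hence

$$f(y_1\dots y_T)=\sum_{k=1}^K\omega_k\,\nu_k(y_1\dots y_p)\prod_{t=1}^{T-p}q_k(y_t\dots y_{t+p}).\tag{2.1}$$

When $p=0$ the only state is the empty word, $\nu_k=1$, and (2.1) is the model of BJR. Mixtures that differ only in their labels are regarded as equal.

**Assumption 2.1 (Regularity).** *The $\omega_k$ are positive, the $\nu_k$ and $q_k$ are continuous and positive, and $q_1,\dots,q_K$ are pairwise distinct.*

Vectors are multiplied and divided entry by entry, and a prime denotes transposition. Put $q\equiv(q_1,\dots,q_K)'$ and $\eta\equiv(\omega_1\nu_1,\dots,\omega_K\nu_K)'$. For a word $u$ with initial state $x$, let $Q(u)$ be the product of $q$ over the windows of $u$, and let $U(u)\equiv\eta(x)Q(u)$. The entries of $U(u)$ sum to the density $f(u)$ of an initial stretch of measurements. Define the future and past spaces

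$$\mathscr F_t(x)\equiv\operatorname{span}\{Q(xw):w\in\mathscr Y^t\},\qquad \mathscr P_t(x)\equiv\operatorname{span}\{U(wx):w\in\mathscr Y^t\}.$$

**Assumption 2.2 (Ranks).** *For integers $1\le r_-,r_+\le K$ and every state $x$, $\dim\mathscr P_1(x)\ge r_-$ and $\dim\mathscr F_1(x)\ge r_+$.*

The two dimensions are the ranks of the families $\{y\mapsto U_k(yx)\}_k$ and $\{y\mapsto q_k(xy)\}_k$. For $p=0$ both equal the rank of the component densities. Let

$$\ell(r)\equiv(p+1)(K-r)+1\{r>1\},$$

so that $T^*=\ell(r_-)+\ell(r_+)+p+1$.

**Theorem 2.1 (Identification).** *(i) Let Assumptions 2.1–2.2 hold with $K\ge2$, and let $T\ge T^*$. No other mixture that satisfies Assumption 2.1 and has at most $K$ components yields the same $f$, whatever its ranks.*

*(ii) Fix integers $\delta_-,\delta_+\ge0$ and let $T\ge(p+1)(\delta_-+\delta_++1)+2$. Among all mixtures, with any number of components, that satisfy Assumptions 2.1–2.2 with $K-r_\pm\le\delta_\pm$, the density $f$ determines $K$ and every $(\omega_k,\nu_k,q_k)$.*

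The theorem of BJR is part (ii) with $p=\delta_-=\delta_+=0$.[^1]

[^1]: For $p=0$, continuity and positivity entail no loss. Pass each measurement through the Markov kernel $e^{y\tilde y}/\int_0^1e^{yu}\,du$. This makes every density continuous and positive. It is also linear and, by uniqueness of Laplace transforms, injective, so ranks are preserved and the original densities can be recovered.

We prove the theorem by giving formulas for the parameters. Take positive integers $\ell_\pm\ge\ell(r_\pm)$ with $\ell_-+\ell_++p+1\le T$. Lemma A.3(i) shows that the smallest dimension of the future spaces, and that of the past spaces, rises by at least one every $p+1$ steps until it reaches $K$. These dimensions are $1$ at $t=0$ and at least $r_\pm$ at $t=1$. Therefore

$$\mathscr P_{\ell_-}(x)=\mathscr F_{\ell_+}(x)=\mathbb R^K\quad\text{for every state }x.\tag{2.2}$$

On each cube $\mathscr Y^\ell$, enumerate the product Legendre polynomials starting with the constant $1$, and let $\chi$ be the vector of the first $I$ of them. Define the $K\times I$ matrices

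$$\Gamma_-(x)\equiv\int_{\mathscr Y^{\ell_-}}U(wx)\chi(w)'\,dw,\qquad \Gamma_+(x)\equiv\int_{\mathscr Y^{\ell_+}}Q(xw)\chi(w)'\,dw.$$

By (2.2) and completeness of the basis, both have rank $K$ at a given $x$ once $I$ is large. Full rank persists at nearby states and for larger $I$. By compactness, one $I$ serves for all states.

With $w\in\mathscr Y^{\ell_-}$ and $\tilde w\in\mathscr Y^{\ell_+}$, the density $f$ determines

$$\begin{aligned}
\Sigma_0(x)&\equiv\iint\chi(w)\chi(\tilde w)'f(wx\tilde w)\,dw\,d\tilde w=\Gamma_-(x)'\Gamma_+(x),\\
\Sigma_1(xy)&\equiv\iint\chi(w)\chi(\tilde w)'f(wxy\tilde w)\,dw\,d\tilde w=\Gamma_-(x)'\operatorname{diag}[q(xy)]\,\Gamma_+(x^y),\\
\sigma(x)&\equiv\int\chi(\tilde w)f(x\tilde w)\,d\tilde w=\Gamma_+(x)'\eta(x).
\end{aligned}\tag{2.3}$$

In particular, $K=\operatorname{rank}\Sigma_0(x)$.

Write $A^\dagger$ for the Moore–Penrose inverse of the best rank-$K$ approximation to a matrix $A$. Set

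$$H(xy)\equiv\Sigma_0(x)^\dagger\Sigma_1(xy)=\Gamma_+(x)^\dagger\operatorname{diag}[q(xy)]\,\Gamma_+(x^y).\tag{2.4}$$

For a longer word $u$, let $H(u)$ be the ordered product of $H$ over its windows. For the empty word, which arises only when $p=0$, let $H\equiv\Sigma_0^\dagger\Sigma_0$. Because $\Gamma_+\Gamma_+^\dagger$ is the identity, a word $u$ that runs from state $x$ to state $z$ has

$$H(u)=\Gamma_+(x)^\dagger\operatorname{diag}[Q(u)]\,\Gamma_+(z),\qquad H(u)^\dagger=\Gamma_+(z)^\dagger\operatorname{diag}[Q(u)]^{-1}\Gamma_+(x).$$

Fix $s\in\mathbb R^{2p+1}$ and integrate over $z\in\mathscr Y^p$ and $v\in\mathscr Y^{p+1}$. As $Q(xzvz)=Q(xz)Q(zvz)$, we obtain

$$M(x)\equiv\iint e^{s'(z,v)}H(xzvz)H(xz)^\dagger\,dz\,dv=\Gamma_+(x)^\dagger\operatorname{diag}[\lambda(s)]\,\Gamma_+(x),\tag{2.5}$$

where $\lambda(s)\equiv\iint e^{s'(z,v)}Q(zvz)\,dz\,dv$.

The entries of $\lambda(s)$ are positive and do not depend on $x$. By Lemma A.1(iii) and uniqueness of Laplace transforms, they are distinct analytic functions of $s$. They therefore take distinct values for all $s$ outside a Lebesgue-null set. Choose such an $s$, and label the types so that $\lambda_1>\dots>\lambda_K$.

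Let $e_k$ denote the $k$th unit vector. The spectral projector of $M(x)$ for its $k$th largest eigenvalue is $\Pi_k(x)=\Gamma_+(x)^\dagger e_ke_k'\Gamma_+(x)$. The first basis function is constant, so $\Gamma_+(x)e_1$ is a vector of ones. Hence

$$\mu_k(x)\equiv e_1'\Sigma_0(x)\Pi_k(x)e_1=\int U_k(wx)\,dw>0,\tag{2.6}$$

and substitution gives

$$\omega_k=\int\mu_k(x)\,dx,\qquad q_k(xy)=\frac{e_1'\Sigma_0(x)\Pi_k(x)H(xy)e_1}{\mu_k(x)},\qquad \nu_k(x)=\frac{\sigma(x)'\Pi_k(x)e_1}{\omega_k}.\tag{2.7}$$

For part (i), a second mixture with the same $f$ also factors $\Sigma_0(x)$ as in (2.3). This matrix has rank $K$, so the second mixture has exactly $K$ components and its two factors have full rank at every state. Choose $s$ outside the null sets of both mixtures. Then (2.4)–(2.7) apply to both, and they coincide.

For part (ii), take $\ell_\pm=1+(p+1)\delta_\pm$. Every mixture in the class satisfies (2.2). Given two with the same $f$, choose $I$ and $s$ that serve for both. The rank of $\Sigma_0$ and (2.7) show that they are equal. This proves Theorem 2.1.

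To discuss necessity, say that a mixture is in *general position* if, at every state $x$, any $r_+$ of the functions $y\mapsto q_k(xy)$ are linearly independent, and so are any $r_-$ of the functions $y\mapsto U_k(yx)$. This implies Assumption 2.2.

**Theorem 2.2 (Sharpness).** *Let $p\ge1$, $K\ge2$, $1\le r_\pm\le K$, and $T=T^*-1$. There are two $K$-component mixtures that have the same $f$ and no transition density in common. Both satisfy Assumption 2.1, are in general position, and consist of stationary chains with $C^\infty$ densities.*

In these examples the type affects the chain through patterns of $p+1$ letters that cannot overlap. A long path therefore gains only one degree in the type parameter every $p+1$ periods. Analytic transition densities cannot behave in this way. Put

$$\bar r_\pm\equiv\max\{r_\pm,2\},\qquad T^a\equiv p+2K-\bar r_--\bar r_++3.$$

**Theorem 2.3 (Analytic transitions).** *Let $K\ge2$. Consider only mixtures that satisfy Assumption 2.1 and whose $q_k$ are real-analytic on a neighborhood of $\mathscr Y^{p+1}$.*

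*(i) Suppose that each inequality in Assumption 2.2 holds at some state, and that $T\ge T^a$. Then no other such mixture with at most $K$ components yields the same $f$.*

*(ii) If $p\ge1$ and $T=T^a-1$, there are two such $K$-component mixtures, in general position, that have the same $f$ and no transition density in common.*

## III ESTIMATION

We observe $N$ independent draws from (2.1). Throughout this section Assumptions 2.1–2.2 hold, $K\geq2$, and $T\ge T^*$. The horizons $\ell_\pm$, the integer $I$, and the vector $s$ are fixed as in Section II. Any sufficiently large $I$ will do, and an $s$ drawn from a continuous density will do with probability one.

**Assumption 3.1 (Smoothness).** *All $\nu_k$ and $q_k$ lie in the Hölder space $C^\beta$ for some $\beta>0$.*

Let $S\equiv(\Sigma_0,\Sigma_1,\sigma)$. Each entry $S_e$ has the form $S_e(v)=\mathbb E[W_e\mid V_e=v]f_{V_e}(v)$. Here $V_e$ is a block of $d\le p+1$ consecutive measurements, and $W_e$ is a bounded function of the others.

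Divide $\mathscr Y^d$ into $J^d$ equal cubes. Let $\mathsf P_J$ be the orthogonal projection onto functions that are polynomial on each cube, of degree at most $\lceil\beta\rceil$ in each variable. With $\kappa_J$ the kernel of $\mathsf P_J$, define

$$\widehat S_e(v)\equiv N^{-1}\sum_{n=1}^NW_{en}\,\kappa_J(V_{en},v).\tag{3.1}$$

For $d=0$ this is a sample mean. Since $I$ is fixed, smoothing is needed in at most $p+1$ dimensions, however long the past and future blocks are. Unless stated otherwise, $J\asymp N^{1/(2\beta+p+1)}$.

### 3.1 Number of components

Fix a state $x$, and let $\widehat K$ be the number of singular values of $\widehat\Sigma_0(x)$ that exceed $1/\log N$.

**Theorem 3.1 (Number of components).** *Under Assumption 3.1, $\Pr[\widehat K=K]\to1$.*

From here on $K$ is treated as known. By Theorem 3.1, using $\widehat K$ instead affects no statement about convergence in probability or in law.

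### 3.2 Component densities

Obtain $(\widehat\omega_k,\widehat\nu_k,\widehat q_k)$ by substituting $\widehat S$ into (2.4)–(2.7), with eigenvalues ordered by their real parts. Truncate the results to $[0,N]$, and set them to zero if the formulas are undefined or not real. Let $\mathscr N_\epsilon$ be the set of $K$-component mixtures whose weights are within $\epsilon$ of the true ones and whose densities are within $\epsilon$ in $C^\beta$ norm.

**Theorem 3.2 (Component densities: convergence rates).** *Let Assumption 3.1 hold and let $\epsilon>0$ be small enough. For each $k$:*

*(i) Uniformly over data-generating mixtures in $\mathscr N_\epsilon$,*

$$\mathbb E\|\widehat q_k-q_k\|_2^2+\mathbb E\|\widehat\nu_k-\nu_k\|_2^2=O\big(N^{-2\beta/(2\beta+p+1)}\big).$$

*(ii) If instead $J\asymp(N/\log N)^{1/(2\beta+p+1)}$, then*

$$\|\widehat q_k-q_k\|_\infty+\|\widehat\nu_k-\nu_k\|_\infty=O_P\big((\log N/N)^{\beta/(2\beta+p+1)}\big).$$

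*(iii) There is $c>0$ such that, for large $N$, every estimator $\tilde q_k$ has*

$$\sup_{\mathscr N_\epsilon}\mathbb E\|\tilde q_k-q_k\|_2^2\ge cN^{-2\beta/(2\beta+p+1)},$$

*even if it uses the type of every unit.*

For $p=0$, part (i) gives the integrated rate of BJR's Theorem 3.2 without linear independence.

### 3.3 Mixing proportions

**Theorem 3.3 (Mixing proportions).** *Let Assumption 3.1 hold with $\beta>(p+1)/2$. Then*

$$\sqrt N(\widehat\omega-\omega)\xrightarrow{L}\mathcal N(0,\mathscr V_\omega).$$

*Here $\mathscr V_\omega$ is the covariance matrix of the vector with entries $\sum_eW_e\psi_{ke}(V_e)$, and the $\psi_{ke}$ are as in Lemma A.5.*

The value of $J$ that is optimal for the densities serves here too. No undersmoothing is needed.

## IV CONCLUSION

For mixtures of positive Markov chains of order $p\geq1$ on a compact interval, each unit of rank deficiency adds $p+1$ measurements to the worst case, as long as both ranks are at least two. It adds only one if the transitions are analytic. Once the panel reaches length $T^*$, not observing the types has no effect on the rate at which smooth transition densities can be estimated.

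The thresholds are worst-case values, and a particular mixture may be identified from fewer measurements. The estimation results are local, with constants that depend on how well the types are separated. They do not cover $T^a\le T<T^*$. Data-driven tuning and finite-sample performance are not examined here.

## APPENDIX A: AUXILIARY RESULTS

The first three lemmas concern any $n$ distinct, continuous, positive transition densities, together with positive continuous functions $\eta_k$. A family of vectors in $\mathbb R^n$ is *separating* if, for every $k\ne l$, some member has different $k$th and $l$th entries.

**Lemma A.1 (Separation).** *Let $x,z$ denote states and $y,\tilde y$ letters. The following families are separating:*

*(i) $\{Q(xyz)/Q(x\tilde yz)\}_{x,y,\tilde y}$, for any fixed $z$;*

*(ii) $\{Q(xyz)/Q(x\tilde yz)\}_{z,y,\tilde y}$, for any fixed $x$;*

*(iii) $\{Q(zvz):v\in\mathscr Y^{p+1}\}$, for any fixed $z$.*

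**Lemma A.2 (Stabilizers).** *Let a subspace $E\subseteq\mathbb R^n$ contain a vector with no zero entry. If $aE\subseteq E$ for every $a$ in a separating family, then $E=\mathbb R^n$.*

**Lemma A.3 (Growth).** *(i) Let $d_t$ be either $\min_x\dim\mathscr F_t(x)$ or $\min_x\dim\mathscr P_t(x)$. Then $d_{t+1}\ge d_t$ and $d_{t+p+1}\ge\min\{n,d_t+1\}$.*

*(ii) Let the $q_k$ be analytic and put $D_t\equiv\max_x\dim\mathscr F_t(x)$. Then $\dim\mathscr F_t(x)=D_t$ for almost every $x$, and $D_{t+1}\ge\min\{n,D_t+1\}$.*

The other two lemmas use the setting of Section III. The norm of a collection of functions is the sum of the norms of its entries.

**Lemma A.4 (Series estimator).** *Under Assumption 3.1 there are $c,C>0$ such that, uniformly over $\mathscr N_\epsilon$ and for $0<\tau\le1$,*

$$\|\mathbb E\widehat S-S\|_\infty\le CJ^{-\beta},\qquad \mathbb E\|\widehat S-\mathbb E\widehat S\|_2^2\le CJ^{p+1}/N,$$

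$$\Pr[\|\widehat S-\mathbb E\widehat S\|_\infty>\tau]\le CJ^{p+1}e^{-cN\tau^2/J^{p+1}}.$$

**Lemma A.5 (Stability).** *Let $\Phi$ be the map $S\mapsto(\omega_k,\nu_k,q_k)_k$ given by (2.4)–(2.7). There is $\rho>0$ such that $\Phi$ is defined on the measurable $\tilde S$ with $\|\tilde S-S\|_\infty\le\rho$. On this ball it is Lipschitz from $L_2$ to $L_2$ and from $L_\infty$ to $L_\infty$. Under Assumption 3.1 there are $\psi_{ke}\in C^\beta$ such that, on the same ball,*

$$\omega_k(\tilde S)-\omega_k=\sum_e\int\psi_{ke}\,(\tilde S_e-S_e)+O(\|\tilde S-S\|_2^2).$$

## APPENDIX B: PROOFS

**Proof of Lemma A.1.** For a continuous function $\varphi$ of $d+1$ letters, let $\langle\varphi\rangle(u)$ be its sum over all runs of $d+1$ consecutive letters of $u$. We first prove the following claim. Suppose that, for some $z\in\mathscr Y^d$ and all $x\in\mathscr Y^d$, $\langle\varphi\rangle(xyz)$ does not depend on the letter $y$. Then

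$$\varphi(u_0\dots u_d)=c+\psi(u_0\dots u_{d-1})-\psi(u_1\dots u_d)\tag{B.1}$$

for a constant $c$ and a continuous $\psi$.

The claim is immediate for $d=0$. For $d\ge1$, put $\zeta(x)\equiv\langle\varphi\rangle(xyz)$ and $\xi(x)\equiv\langle\varphi\rangle(xz)$. Then $\varphi(xy)=\zeta(x)-\xi(x_2\dots x_dy)$. With $\tilde\varphi\equiv\zeta-\xi$, a function of $d$ letters, this reads

$$\varphi(u_0\dots u_d)=\zeta(u_0\dots u_{d-1})-\zeta(u_1\dots u_d)+\tilde\varphi(u_1\dots u_d).$$

Summing along $xyz$ gives

$$\langle\varphi\rangle(xyz)=\zeta(x)-\zeta(z)+\tilde\varphi(z)+\langle\tilde\varphi\rangle(x_2\dots x_d\,y\,z_1\dots z_{d-1}).$$

So $\tilde\varphi$ satisfies the hypothesis with $d-1$ in place of $d$. By induction it has the form (B.1), with some $\tilde\psi$. Then (B.1) holds for $\varphi$ with $\psi(x)=\zeta(x)+\tilde\psi(x_2\dots x_d)$. Reversing all words shows that (B.1) also follows when $x$ is fixed and $z$ is arbitrary.

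Now suppose that the family in (i) or (ii) fails to separate $k$ from $l$. Apply the claim to $\varphi=\log(q_k/q_l)$, and put $h\equiv e^{-\psi}$. Then $q_k(xy)=e^cq_l(xy)h(x^y)/h(x)$. Integrating over $y$ gives

$$h(x)=e^c\int q_l(xy)h(x^y)\,dy.$$

At a maximizer of $h$ this implies $c\ge0$, and at a minimizer it implies $c\le0$. Iterating $p$ times yields $h(x)=\int Q_l(xz)h(z)\,dz$. The function $Q_l(x\,\cdot)$ is a positive probability density, so evaluating at a maximizer shows that $h$ is constant. Hence $q_k=q_l$, a contradiction.

Finally, $Q(zxyz)=Q(zx)Q(xyz)$. Every member of family (i) is thus a ratio of two members of family (iii), which proves (iii). □

**Proof of Lemma A.2.** The set $\{a:aE\subseteq E\}$ is an algebra that contains the constant vectors. Fix $k$. For each $l\ne k$ the algebra contains a vector whose $k$th entry is $1$ and whose $l$th entry is $0$. The product of these vectors is $e_k$. Multiplying the given vector of $E$ by $e_k$ shows that $e_k\in E$. □

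**Proof of Lemma A.3.** (i) Monotonicity follows from

$$q(xy)\mathscr F_t(x^y)\subseteq\mathscr F_{t+1}(x),\qquad q(xy)\mathscr P_t(x)\subseteq\mathscr P_{t+1}(x^y).$$

For the future spaces, suppose that $E\equiv\mathscr F_{t+p+1}(x)$ has dimension $d_t$ for some $x$. For all $y$ and $z$, the space $Q(xyz)\mathscr F_t(z)$ lies in $E$ and has dimension at least $d_t$, so it equals $E$. Every ratio $Q(xyz)/Q(x\tilde yz)$ therefore maps $E$ onto itself. As $E$ contains a positive vector, Lemmas A.1(ii) and A.2 give $d_t=n$.

For the past spaces, argue in the same way from $Q(xyz)\mathscr P_t(x)\subseteq\mathscr P_{t+p+1}(z)$, using Lemma A.1(i).

(ii) Some $D_t\times D_t$ minor of a matrix with columns $Q(xw_i)$ is a nonzero analytic function of $x$. Almost every state is thus *regular*, meaning that $\dim\mathscr F_t(x)=D_t$. Also $\mathscr F_t(x)\subseteq\mathscr F_{t+1}(x)$, because $Q(xw)=\int Q(xwy)\,dy$.

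Suppose that $D_{t+1}=D_t$. At a regular $x$ we then have $\mathscr F_{t+1}(x)=\mathscr F_t(x)$, and so $q(xy)\mathscr F_t(x^y)\subseteq\mathscr F_t(x)$. Each state along $zvz$ consists of $p$ distinct coordinates of $(z,v)$. Hence, for almost every $(z,v)$, all these states are regular and

$$Q(zvz)\mathscr F_t(z)\subseteq\mathscr F_t(z).$$

By Fubini's theorem there is a $z$ for which this holds for almost every $v$. By continuity it holds for every $v$. Lemmas A.1(iii) and A.2 give $D_t=n$. □

**Proof of Lemma A.4.** By (2.3), $S$ is bounded in $C^\beta$, uniformly over $\mathscr N_\epsilon$. We have $\mathbb E\widehat S_e=\mathsf P_JS_e$. The projection reproduces Taylor polynomials on each cube and is bounded in the supremum norm uniformly in $J$. This gives the bias bound.

Each cube carries a fixed number of orthonormal basis functions, each bounded by $CJ^{d/2}$. Multiply an empirical coefficient by $J^{d/2}$. The result is an average of $N$ i.i.d. variables whose absolute values and variances are at most $CJ^d$, since $W_e$ and $f_{V_e}$ are bounded. Summing the variances of the coefficients gives the second bound. Bernstein's inequality and a union bound over the $O(J^d)$ coefficients give the third. □

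**Proof of Lemma A.5.** Formulas (2.4)–(2.7) consist of finitely many steps of three kinds:

- (a) a function is evaluated at a tuple of distinct coordinates of a cube;
- (b) a smooth map is applied pointwise to earlier functions and to the coordinates;
- (c) some coordinates are integrated out.

The coordinates in (a) are distinct because the two copies of a letter of $z$ in $xzvz$ lie $2p+1$ positions apart.

The maps in (b) are products, multiplication by $e^{s'(z,v)}$, division by $\mu_k$ or $\omega_k$, the map $A\mapsto A^\dagger$, and the passage from $M$ to $\Pi_k$. The last two can be written with contour integrals of the resolvents of $A'A$ and $M$. They are therefore smooth near matrices of rank $K$ and near the matrices $M(x)$, respectively. The true arguments of all these maps range over compact sets on which the maps are smooth.

Steps (a) and (c) are linear and do not increase the $L_1$, $L_2$, or $L_\infty$ norm. By induction over the steps, if $\rho$ is small, all perturbed arguments stay in compact neighborhoods on which the maps in (b) are Lipschitz and have bounded second derivatives. This proves both Lipschitz properties.

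Next, expand each step (b) to first order. The step multiplies earlier remainders by bounded functions. It adds a remainder whose $L_1$ norm is at most a constant times the squared $L_2$ norm of the change in its arguments. The final remainder is thus $O(\|\tilde S-S\|_2^2)$.

The linear term is a sum of compositions of steps (a), steps (c), and multiplications by $C^\beta$ functions. The adjoint of a step (a) is a step (c), and conversely. All these operations preserve $C^\beta$. Applying the adjoint of the linear term to the constant $1$ gives $\psi_{ke}\in C^\beta$. □

**Proof of Theorem 2.1.** See Section II. □

**Proof of Theorem 2.2.** *Step 1: reduction to a polynomial family.* Suppose that, for small $\theta$, we have distinct Markov chains with path densities $\pi_\theta(u)/Z_\theta$. Suppose also that, for each $u\in\mathscr Y^T$, $\pi_\theta(u)$ is a polynomial in $\theta$ of degree at most $2K-2$.

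Take small $\theta_1<\dots<\theta_{2K}$ and put $\varpi_i\equiv\prod_{j\ne i}(\theta_i-\theta_j)^{-1}$. These divided-difference weights alternate in sign and annihilate such polynomials. Hence

$$\sum_{i\text{ odd}}|\varpi_i|Z_{\theta_i}\frac{\pi_{\theta_i}}{Z_{\theta_i}}=\sum_{i\text{ even}}|\varpi_i|Z_{\theta_i}\frac{\pi_{\theta_i}}{Z_{\theta_i}}.$$

Integration shows that the two sets of coefficients have the same sum. Dividing by that sum gives two $K$-component mixtures with the same $f$. It remains to construct the family.

*Step 2: ingredients.* Put $m_\pm\equiv r_\pm-1$. Split $\mathscr Y$ into three intervals $\mathscr Y_a,\mathscr Y_b,\mathscr Y_c$. Choose $C^\infty$ functions $a_j$, $b$, and $c_j$, for $|j|\le K$, supported in the interiors of the respective intervals, with $\int a_0=\int b=\int c_0=1$. Require the $a_j$ with $j\ne0$ to be orthonormal, and orthogonal to $1$ and to $a_0$. Impose the same on the $c_j$. Define

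$$g(y_0\dots y_p)\equiv b(y_1)\cdots b(y_{p-1})\Big[a_K(y_0)c_K(y_p)+\sum_{j=1-m_-}^{m_+}a_j(y_0)c_{j-1}(y_p)\Big],$$

$$h(y,\tilde y)\equiv\varepsilon\sum_{-m_-<j<m_+,\ j\ne0}c_j(y)a_j(\tilde y),$$

where $\varepsilon>0$ is small enough that $|h|<1$. Further, let

$$\alpha_+\equiv\sum_{j=1}^{m_+}\theta^j\varepsilon^{j-1}a_j,\qquad \gamma_+\equiv\sum_{j=1}^{m_+-1}(\theta\varepsilon)^jc_j,$$

$$\gamma_-\equiv\sum_{j=1}^{m_-}\theta^j\varepsilon^{j-1}c_{-j},\qquad \alpha_-\equiv\sum_{j=1}^{m_--1}(\theta\varepsilon)^ja_{-j}.$$

For a state $x$, put

$$R(x)\equiv1+\gamma_+(x_p)+\sum_{i=1}^p\alpha_+(x_i)\prod_{j>i}b(x_j),\qquad \Lambda(x)\equiv1+\alpha_-(x_1)+\sum_{i=1}^p\gamma_-(x_i)\prod_{j<i}b(x_j).$$

These functions satisfy

$$\int[1+\theta g(xy)+h(x_p,y)]\,R(x^y)\,dy=R(x),\tag{B.2}$$

$$\int\Lambda(yx_1\dots x_{p-1})\,[1+\theta g(yx)+h(y,x_1)]\,dy=\Lambda(x).\tag{B.3}$$

To check (B.2), note that $R(x^y)$ equals $1+\gamma_+(y)$ on $\mathscr Y_c$ and $1+\alpha_+(y)$ on $\mathscr Y_a$. The three terms in brackets then contribute, in order,

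$$1+\sum_{i=2}^p\alpha_+(x_i)\prod_{j>i}b(x_j),\qquad \alpha_+(x_1)\prod_{j>1}b(x_j),\qquad \gamma_+(x_p).$$

In (B.3) they contribute

$$1+\sum_{i=1}^{p-1}\gamma_-(x_i)\prod_{j<i}b(x_j),\qquad \gamma_-(x_p)\prod_{j<p}b(x_j),\qquad \alpha_-(x_1).$$

*Step 3: the chains.* For a word $u$ of length $n\ge p$, define

$$\pi_\theta(u)\equiv\Lambda(u_1\dots u_p)\,R(u_{n-p+1}\dots u_n)\prod_{t=1}^{n-p}[1+\theta g(u_t\dots u_{t+p})]\prod_{t=1}^{n-1}[1+h(u_t,u_{t+1})].$$

This is positive for small $\theta$. The support conditions give $g(xy)h(x_p,y)=0$ and $g(yx)h(y,x_1)=0$. By (B.2) and (B.3), when $n>p$, integrating out the last or the first letter of $u$ returns $\pi_\theta$ of the shortened word. So $\pi_\theta/Z_\theta$, with $Z_\theta\equiv\int_{\mathscr Y^p}\pi_\theta$, is the path density of a stationary chain. Its transition density is

$$q_\theta(xy)=[1+\theta g(xy)][1+h(x_p,y)]\,R(x^y)/R(x).$$

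*Step 4: general position.* Fix $x$. For $y\in\mathscr Y_a$, $q_\theta(xy)$ equals $[1+h(x_p,y)][1+\alpha_+(y)]$ times a positive factor that does not involve $y$. The function $1+\alpha_+$ is a polynomial of degree $m_+$ in $\theta$, and its coefficients are linearly independent functions on $\mathscr Y_a$. By the Vandermonde determinant, any $r_+$ distinct values of $\theta$ give linearly independent functions of $y$.

For $y\in\mathscr Y_c$, $\pi_\theta(yx)$ is likewise proportional to $[1+h(y,x_1)][1+\gamma_-(y)]$. This gives the same conclusion for $r_-$.

The $q_\theta$ are distinct. For $r_+\ge2$ this has just been shown. For $r_+=1$ it follows from $R=1$ and $g\not\equiv0$.

*Step 5: degree.* Fix $u\in\mathscr Y^T$, and call a window *active* if $g$ is nonzero on it. An active window lies in $\mathscr Y_a\times\mathscr Y_b^{p-1}\times\mathscr Y_c$, so two active windows cannot overlap.

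The factor $\Lambda$ has degree at most $m_-$ in $\theta$. If $m_-\ge1$ and the first window is active, then $u_1\in\mathscr Y_a$, and $\Lambda=1+\alpha_-(u_1)$ has degree at most $m_--1$. Thus, when $m_-\ge1$, $\Lambda$ and the first window together contribute at most $m_-$. The same holds for $R$ and the last window. Counting the remaining active windows gives

$$\deg_\theta\pi_\theta(u)\le m_-+m_++\Big\lfloor\frac{T-1\{r_->1\}-1\{r_+>1\}}{p+1}\Big\rfloor.$$

At $T=T^*-1$ the last term is $2K-r_--r_+$, so the bound is $2K-2$. Step 1 now applies. □

**Proof of Theorem 2.3.** (i) Take a second mixture with the same $f$ and at most $K$ components. Let $n_0$ be the number of transition densities that the two mixtures share. Together they have $n\le2K-n_0$ distinct ones. Form $Q$, $\mathscr F_t$, and $D_t$ from all $n$.

Let $\tilde\eta(x)\in\mathbb R^n$ be the difference between the two vectors of weighted initial densities, with zeros entered for absent components. Equality of the densities means that $\tilde\eta(x)\perp\mathscr F_{T-p}(x)$ for every $x$. If $D_{T-p}=n$, then $\tilde\eta$ vanishes almost everywhere, hence everywhere, and the mixtures coincide. So it suffices to show that $D_{T-p}=n$.

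We have $D_0=1$ and $D_1\ge r_+$. Lemma A.3(ii) therefore gives

$$D_t\ge\min\{n,\bar r_++t-1\}\qquad(t\ge1).$$

If $r_-=1$, then $T-p\ge2K-\bar r_++1$, and $D_{T-p}=n$ follows at once.

Now let $r_-\ge2$, so that $D_{T-p-1}\ge\min\{n,2K-r_-+1\}$. Define

$$E(x)\equiv\operatorname{span}\{\tilde\eta(yx_1\dots x_{p-1})\,q(yx):y\in\mathscr Y\},$$

where $\tilde\eta$ has no argument if $p=0$. Equality of the densities gives $E(x)\perp\mathscr F_{T-p-1}(x)$.

Consider the $K-n_0$ coordinates that belong only to the first mixture. On them, $E(x)$ has the same projection as that mixture's $\mathscr P_1(x)$. By continuity, $\dim\mathscr P_1(x)\ge r_-$ on a nonempty open set of states. On this set, $\dim E(x)\ge r_--n_0$. Choose $x$ in it with $\dim\mathscr F_{T-p-1}(x)=D_{T-p-1}$. If $D_{T-p-1}<n$, orthogonality gives

$$n\ge(r_--n_0)+(2K-r_-+1)>2K-n_0,$$

which is impossible. Hence $D_{T-p}=D_{T-p-1}=n$.

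(ii) Put $m_\pm\equiv\bar r_\pm-2$, $\phi_0\equiv1$, and $\phi_j(y)\equiv\sqrt2\cos(2\pi jy)$ for $j\ge1$. Define

$$R_\pm(y)\equiv\sum_{j=0}^{m_\pm}\theta^j\phi_j(y),\qquad g(y_0\dots y_p)\equiv\cos\big(6\pi K(y_p-y_0)\big)+\sum_{j=1}^{m_+}\phi_j(y_{p-1})\phi_{j-1}(y_p).$$

Orthonormality gives $\int[1+\theta g(xy)]R_+(y)\,dy=R_+(x_p)$. For small $\theta$,

$$q_\theta(xy)\equiv[1+\theta g(xy)]\,R_+(y)/R_+(x_p)$$

is therefore a positive analytic transition density. Take the initial density proportional to $R_-(x_1)R_+(x_p)$. The path density is then proportional to

$$R_-(y_1)R_+(y_T)\prod_{t=1}^{T-p}[1+\theta g(y_t\dots y_{t+p})].$$

Its degree in $\theta$ is at most $m_-+m_++T-p$, which equals $2K-2$ at $T=T^a-1$.

It remains to verify general position. Fix a state. Up to positive factors that do not involve $y$, the forward and backward functions are $[1+\theta\gamma(y)]R_\pm(y)$. Here $\gamma$ is a nonzero sinusoid $\gamma_0$ of frequency $3K$, plus a trigonometric polynomial of degree at most $m_+$.

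Suppose that a linear combination of the coefficients of $\theta^0,\dots,\theta^{m_\pm+1}$ vanishes, with weights $t_0,\dots,t_{m_\pm+1}$. The part of this combination with frequencies above $2K$ is $\gamma_0\sum_{j\ge1}t_j\phi_{j-1}$. So $t_j=0$ for $j\ge1$, and then $t_0=0$.

The coefficients are thus linearly independent. By the Vandermonde determinant, any $\bar r_\pm$ distinct values of $\theta$ give linearly independent functions. In particular, the $q_\theta$ are distinct. Step 1 of the preceding proof completes the argument. □

**Proof of Theorem 3.1.** The matrix $\Sigma_0(x)$ has rank $K$, and Lemma A.4 gives $\|\widehat\Sigma_0-\Sigma_0\|_\infty=o_P(1/\log N)$. Singular values are Lipschitz functions of the matrix, so the result follows. □

**Proof of Theorem 3.2.** For small $\epsilon$, every mixture in $\mathscr N_\epsilon$ satisfies Assumption 2.1, has $\Gamma_\pm$ of full rank, and has the same strict ordering of the $\lambda_k$. So $\Phi$ returns its parameters. We may also take its $S$ to lie within $\rho/2$ of the center of the ball in Lemma A.5.

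By Lemma A.4, $\widehat S$ lies in that ball except on an event whose probability falls faster than any power of $N$. Truncation makes the contribution of this event negligible. Off this event, truncation does not increase the error once $N$ is large. Lemmas A.4 and A.5 then bound the risk by $C(J^{-2\beta}+J^{p+1}/N)$, which proves (i).

For (ii), use the $L_\infty$ bound of Lemma A.5, and take $\tau$ in Lemma A.4 to be a large multiple of $(J^{p+1}\log N/N)^{1/2}$.

For (iii), let $\vartheta\not\equiv0$ be a $C^\infty$ function supported in $(0,1)^{p+1}$ that integrates to zero in its last argument. Replace $q_k(v)$ by

$$q_k(v)+c_0J^{-\beta}\sum_{i\in\{0,\dots,J-1\}^{p+1}}\iota_i\,\vartheta(Jv-i),\qquad \iota_i\in\{0,1\},$$

and leave all other parameters fixed. For small $c_0$, these mixtures lie in $\mathscr N_\epsilon$.

Changing one $\iota_i$ changes $q_k$ on one cube, by a squared $L_2$ distance of order $J^{-2\beta-p-1}$. All densities are bounded above and away from zero. By the chain rule, the Kullback–Leibler divergence between the two samples, with types included, is $O(NTJ^{-2\beta-p-1})=O(1)$.

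Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when adjacent vertices of a hypercube have bounded divergence, every estimator has worst-case expected Hamming error at least a constant times the dimension. The risk is therefore at least a constant times $J^{p+1}J^{-2\beta-p-1}=J^{-2\beta}$. □

**Proof of Theorem 3.3.** As $\beta>(p+1)/2$, both $J^{-2\beta}$ and $J^{p+1}/N$ are $o(N^{-1/2})$. By Lemma A.4, the remainder in Lemma A.5 is $o_P(N^{-1/2})$. Since $\mathsf P_J$ is an orthogonal projection,

$$\int\psi_{ke}(\widehat S_e-S_e)=\frac1N\sum_{n=1}^N\Big\{W_{en}\,\mathsf P_J\psi_{ke}(V_{en})-\mathbb E[W_e\,\mathsf P_J\psi_{ke}(V_e)]\Big\}-\int(\psi_{ke}-\mathsf P_J\psi_{ke})(S_e-\mathsf P_JS_e).$$

The last integral is $O(J^{-2\beta})$, because $\psi_{ke}$ and $S_e$ both lie in $C^\beta$. Moreover, $\mathsf P_J\psi_{ke}\to\psi_{ke}$ uniformly. Replacing one by the other therefore changes the centered average by $o_P(N^{-1/2})$. Sum over $e$ and apply the central limit theorem. □
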